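# Maximizing Product Adoption When the Seeds Adopt

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A viral marketing campaign gives a product to a few users in the hope that others will buy it. The LT-C model of Bhagat, Goyal and Lakshmanan separates adoption from influence, but its submodularity rests on treating a seed like any other influenced user, who may talk about the product without trying it. If seeds adopt and report their own ratings, a seed can block better recommendations that she would otherwise have relayed. Expected adoption is then neither monotone nor submodular, and known techniques give an $O(\log n)$-approximation on general networks with $n$ users.

We give a randomized polynomial-time $O((\log\log n)^4)$-approximation for every network and all user parameters. Its ratio is also $O(\log^4 d)$ when no simple path contains more than $d\ge2$ users. Assuming the Unique Games Conjecture, we show that for every large constant $d$ the problem is NP-hard to approximate within $\Omega(\log d/(\log\log d)^2)$, even if the only cycles are disjoint pairs of mutual friends. Under that conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best achievable ratio is therefore polylogarithmic in $d$, although it is constant on acyclic networks. Both results also hold for a model with spreading negative opinions, in which a user who hears a negative opinion does not buy and passes it on.

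**Keywords:** Product adoption, Linear threshold model, Negative opinions, Approximation.

## 1. INTRODUCTION

The central question of viral marketing is whom to persuade to adopt a product so that many others follow. Kempe et al. [8] formalized it as influence maximization. Bhagat, Goyal and Lakshmanan [3] observed that influence and adoption differ. In their LT-C model, an influenced user may adopt the product and rate it, or she may *tattle*, that is, promote or inhibit it without adopting. Every user has her own parameters, and expected adoption is still monotone and submodular.

That theorem depends on how the seeds behave. In [3], a seed is only activated, and she then adopts or tattles with her usual probabilities. A user who receives a free sample is in a different position: she has the product, and her friends hear what she thinks of it. This matters most for the tattlers who act as bridges between other users.

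**Example 1.** Ann follows $k\ge3$ reviewers, each with weight $1/k$. The reviewers would give a new camera the top rating, 1. Raj follows only Ann, and $k^2$ eager buyers follow only Raj, all with weight 1. Ann and Raj never buy cameras and promote whatever reaches them. If they tried this one, they would rate it $2/k$.

Seeding the reviewers yields $k+k^2$ adoptions. Giving Ann a sample as well lowers this to $3k+1$. If Raj already has a sample, however, adding Ann raises the total by one. So adoption is neither monotone nor submodular. With budget $k$, the greedy algorithm starts with Ann or Raj and ends with $3k$ adoptions, a loss of $\Omega(\sqrt n)$. □

The same objective arises from a direction left open in [3]: combining LT-C with the spreading negative opinions of Chen et al. [4]. We ask how well this objective can be optimized, and make the following contributions.

- We formulate adoption maximization with adopting seeds, and show that it coincides with a model that has tattlers, user-specific tastes and irreversible negative opinions (Section 3).
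- Assuming the Unique Games Conjecture, we show that every constant ratio is NP-hard to achieve. On networks of large constant depth $d$, the hardness is $\Omega(\log d/(\log\log d)^2)$ (Section 4).
- We show that a simple scan of the users achieves ratio $O((\log\log n)^4)$ on every network, and $O(\log^4d)$ at depth $d\ge2$. The main tool is an inequality that bounds how much one seed set can block the influence of any other user (Section 5).

Section 2 discusses earlier work and Section 6 concludes.

## 2. BACKGROUND AND RELATED WORK

**Background.** In the Linear Threshold (LT) model, a user $v$ becomes active once the total weight of her active in-neighbors reaches a uniform random threshold. Equivalently, $v$ picks at most one in-neighbor, choosing $u$ with probability $w_{u,v}$, and becomes active if following these choices leads to a seed [8]. Activation probabilities are thus sums over simple paths [7].

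A *unique game* is a loopless multigraph with a permutation $\pi_e$ of $[R]$ on each oriented edge $e=(u,v)$. The reverse edge carries the inverse permutation. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to that of $v$, and the *value* is the largest fraction of edges that a labeling satisfies. The Unique Games Conjecture (UGC) [10] says that for each $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. A recent preprint announces a proof [17]. We keep the assumption explicit.

**Related Work.** The IC-N model of Chen et al. [4] is submodular when all users like the product with the same probability, but not in general. The LT-N model of Yang et al. [20] allows user-specific attitudes and is submodular, but its seeds are always positive. Inapproximability is known for other opinion models whose objectives subtract negative opinions, e.g., [6]. Our objective only counts adopters. It contains LT influence maximization, which is APX-hard even on acyclic networks [13].

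The closest algorithms come from assortment optimization, with seed ratings in the role of prices. On acyclic networks, the function $f$ of Section 5 is the revenue of a Markov chain choice model, for which Désir et al. [5] give a $(2+\epsilon)$-approximation. Our threshold scan follows their approach and Udwani's [19]. Their analyses do not apply to LT networks with cycles, because a path is killed when it repeats a user, and this destroys the Markov property.

For general ranking-based choice, grouping prices by magnitude gives a logarithmic ratio [1, 2], which is essentially optimal [1]. Here, grouping the ratings above $1/n$ and running greedy coverage in each group gives $O(\log n)$. We know of no better earlier bound for general networks.

Our analysis uses loop erasure and loop measures [12], and a moment iteration modeled on Khas'minskii's lemma [9]. The reduction uses the long-code method of [11]. Lemma 2 is a low-influence, discrete analogue of an inequality of Nguyen [15].

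## 3. PROPOSED FRAMEWORK

Let $G=(V,E)$ be a directed graph with $n$ users, no self-loops, and nonnegative weights satisfying $\sum_u w_{u,v}\le1$. Its *depth* $d$ is the largest number of users on a simple directed path. Each user has an adoption probability $\lambda_v$, a promotion probability $\mu_v$, and a normalized rating $r_v\in[0,1]$.

### 3.1 LT-C with Adopting Seeds

Users who are not seeds behave as in [3]. Each active user $u$ expresses an opinion $o_u\in[0,1]$. User $v$ becomes active when $\sum_{u\text{ active}}w_{u,v}o_u$ reaches her independent uniform threshold in $[0,1]$. She then adopts with probability $\lambda_v$ and expresses $r_v$. Otherwise she expresses 1 with probability $\mu_v$, and 0 with probability $1-\mu_v$. Her expected opinion is
$$\gamma_v=\lambda_vr_v+(1-\lambda_v)\mu_v .$$

A seed $s$ adopts at time zero and expresses a given opinion $q_s\in[0,1]$. The main case is $q_s=r_s$. Other values can model, for instance, friends who discount a sponsored review. Let $\sigma(S)$ be the expected number of adopters, including the seeds $S$.

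**Negative opinions.** Consider a second process. Awareness spreads by the plain LT rule. A newly aware user hears one of the in-neighbors who became aware in the preceding step, chosen in proportion to weight, as in [14, 20].

If that neighbor is negative, she becomes negative, as in [4], and does not adopt. If the neighbor is positive, she adopts with probability $\lambda_v$. She then becomes positive with probability $r_v$ if she adopted and $\mu_v$ if she did not, and negative otherwise. A seed $s$ adopts and is positive with probability $q_s$.

**Lemma 1.** *In both processes,*
$$\sigma(S)=|S|+\sum \lambda_{v_0}\,w_{v_1,v_0}\,\gamma_{v_1}w_{v_2,v_1}\cdots\gamma_{v_{l-1}}w_{v_l,v_{l-1}}\;q_{v_l},\tag{1}$$
*where the sum is over sequences of distinct users $v_0,\dots,v_l$, $l\ge1$, whose only seed is $v_l$.*

PROOF. In the first process, draw all opinions in advance. What remains is an LT process with weights $w_{u,v}o_u$. Apply the live-edge description and average over the independent opinions.

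In the second process, let each $v$ instead pick in advance the neighbor $u$ she will hear, with probability $w_{u,v}$. Under either description, an unaware $v$ hears a newly aware $u$ with conditional probability $w_{u,v}/(1-s)$, where $s$ is the weight of her previously aware in-neighbors. So the descriptions agree. A non-seed adopts exactly when her chain of choices reaches a seed, everyone else on that chain is positive, and her own adoption coin succeeds. □

### 3.2 Maximizing Adoption

**Problem 1.** *Given the network, the user parameters and a budget $1\le k\le n$, find $S\subseteq V$ with $|S|\le k$ that maximizes $\sigma(S)$.*

**Theorem 1.** *Assume the UGC. There is a constant $c>0$ such that, for every sufficiently large fixed $d$, Problem 1 is NP-hard to approximate within $c\log d/(\log\log d)^2$ on networks of depth at most $d$. This holds even if $q=r$ and the only cycles are vertex-disjoint 2-cycles.*

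**Theorem 2.** *Let $L=4+\min\{d,\ln n\}$. There is a randomized polynomial-time algorithm that, on every instance of Problem 1, returns an $O(\log^4L)$-approximation with probability at least $1-1/n$.*

## 4. HARDNESS OF APPROXIMATION

We build a network in which seeds are profitable only where a certain function on the Boolean cube jumps. A single coordinate jumps at many distance scales at once. We first show that a function with no influential coordinate must pay for each scale separately.

### 4.1 Jumps at Many Scales

For $F:\{\pm1\}^R\to\mathbb R$, let $\partial_iF(z)=(F(z)-F(z^i))/2$, where $z^i$ is $z$ with coordinate $i$ flipped. Put $\mathrm{Inf}_i(F)=\mathbb E(\partial_iF)^2$ and $\mathrm{Inf}(F)=\sum_i\mathrm{Inf}_i(F)$. A *$\delta$-copy* of $z$ rerandomizes each coordinate independently with probability $\delta$. Let $N_\delta F(z)$ be the mean of $F$ on a $\delta$-copy.

We use the following standard facts [16]. The operator $N_\delta$ multiplies Fourier coefficients of degree $m$ by $(1-\delta)^m$. Also $\mathrm{Var}\,F\le\mathrm{Inf}(F)=\sum_\alpha|\alpha|\hat F(\alpha)^2$. Finally, hypercontractivity gives $\|N_sF\|_{2+2s}\le\|F\|_2$ for $0\le s\le1$.

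Fix an integer $J\ge2$ and let $\delta_j=J^{-2j}$. Write $\Delta_jF=F(x)-F(z)$, where $z$ is uniform and $x$ is a $\delta_j$-copy of $z$. Define
$$\Psi(\phi)=\sum_{j=1}^J\delta_j^{-1}\,\mathbb E\big[(\Delta_j\phi)^2\,\mathbf 1\{|\Delta_j\phi|\ge J^{-1/2}\}\big].$$
Choose $\zeta>0$ with $\zeta^{\delta_J}\le J^{-2}$.

**Lemma 2.** *If $\phi$ takes values in $[0,2]$ and all its influences are at most $\zeta$, then $\Psi(\phi)\le C\,\mathrm{Inf}(\phi)$ for an absolute constant $C$.*

PROOF. Let $\psi_j=N_{\delta_{j-1}}\phi$. One of $|\Delta_j(\phi-\psi_j)|$ and $|\Delta_j\psi_j|$ is at least $|\Delta_j\phi|/2$. Hence
$$\Psi(\phi)\le4\sum_j\delta_j^{-1}\mathbb E(\Delta_j(\phi-\psi_j))^2+16J\sum_j\delta_j^{-1}\mathbb E(\Delta_j\psi_j)^4.\tag{2}$$

In the first sum, a squared Fourier coefficient of degree $m$ has multiplier at most $2\sum_j\min(\delta_j^{-1},m)\min(1,\delta_{j-1}m)^2$. By geometric summation, the indices with $\delta_jm\ge1$ contribute at most $4m$, and the others at most $6m$. So the first sum is at most $10\,\mathrm{Inf}(\phi)$.

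In the second sum, $\psi_1$ is constant. Fix $j\ge2$ and write $\psi=\psi_j$, $s=\delta_{j-1}$ and $\rho=1-s$. We need three estimates.

(a) Fix $z$ and let $z'$ be an $s$-copy. The variables $\chi_i=(z_iz_i'-\rho)/\sqrt{1-\rho^2}$ are orthonormal, and $\partial_i\psi(z)=\rho(1-\rho^2)^{-1/2}\,\mathbb E[\phi(z')\chi_i]$. Bessel's inequality gives $\sum_i(\partial_i\psi(z))^2\le4/s$.

(b) Since $|\partial_i\psi|\le1$, hypercontractivity gives
$$\sum_i\mathbb E(\partial_i\psi)^4\le\sum_i\mathrm{Inf}_i(\phi)^{1+s}\le J^{-2}\,\mathrm{Inf}(\phi).$$

(c) For $F$ with mean zero, put $A=\mathbb EF^4$ and $B=\mathbb E(\sum_i(\partial_iF)^2)^2$. Then $A\le18B$ (cf. [18]). Indeed,
$$A\le\mathrm{Inf}(F^2)+\mathrm{Inf}(F)^2\le4\,\mathbb E\Big[F^2\sum_i(\partial_iF)^2\Big]+B\le4\sqrt{AB}+B.$$

Now condition on the set $I$ of coordinates rerandomized in $\Delta_j$, and on the values outside $I$. Then $x$ and $z$ are independent uniform points of a subcube. Applying (c) there, and then (a) and (b), gives
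$$\mathbb E(\Delta_j\psi)^4\le288\,\mathbb E\Big(\sum_{i\in I}(\partial_i\psi)^2\Big)^2\le288\Big(\frac{4\delta_j^2}{s}+\frac{\delta_j}{J^2}\Big)\mathrm{Inf}(\phi)=\frac{1440\,\delta_j}{J^2}\,\mathrm{Inf}(\phi).$$
Substituting in (2) proves the lemma. □

### 4.2 The Network

Set
$$W=\sum_{j=1}^J\delta_j^{-1},\qquad \varepsilon=\frac{J2^{-J}}{W},\qquad D=\Big\lfloor\frac1{2\varepsilon}\Big\rfloor,\qquad \xi=\frac\zeta J,\qquad \eta=\frac{\varepsilon\xi^2}{8W}.$$
Take a unique game with gap parameter $\eta$ and no isolated vertices. A *state* is a pair $(u,z)$, where $u$ is a vertex and $z\in\{\pm1\}^R$. Let $\nu$ choose $u$ in proportion to its degree and $z$ uniformly. Expectations over states refer to $\nu$.

Let $M$ be the Markov operator that moves along a random edge $e$ at $u$ and sends coordinate $i$ to coordinate $\pi_e(i)$. It is self-adjoint under $\nu$ and commutes with $N_\varepsilon$, which acts on $z$.

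**Lemma 3.** *Suppose the game has value at most $\eta$. Let $h$ be a $[0,1]$-valued function of states, and let $g=N_\varepsilon Mh$. Then $g(u,\cdot)$ has an influence above $\xi$ with probability at most $1/W$ over $u$.*

PROOF. List at each $v$ the coordinates with influence at least $\xi/2$ on $N_\varepsilon h(v,\cdot)$. The total influence of this function is at most $1/(2\varepsilon)$, so a list has at most $1/(\varepsilon\xi)$ entries. If $\mathrm{Inf}_i(g(u,\cdot))>\xi$, convexity shows that $\pi_e(i)$ is listed at $v$ for at least a $\xi/2$ fraction of the edges $e=(u,v)$.

Label each vertex by such an $i$ or by a random entry of its list, with probability $1/2$ each. Use any label if the chosen option does not exist. If $P$ is the probability in the lemma, this satisfies an expected fraction at least $P\varepsilon\xi^2/8$. Hence $P\le1/W$. □

A *strand* is a triple $(u,x,z)$. Draw $(u,z)$ from $\nu$, draw $j\in\{1,\dots,J\}$ with probability $1/(W\delta_j)$, and let $x$ be a $\delta_j$-copy of $z$. Let $\mathcal S$ be a multiset of strands whose uniform distribution is this one. Its size can be taken linear in the size of the game, since $J$ and $R$ are constants. The budget is $k=J2^J|\mathcal S|$.

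We describe edges in the direction of the sequences in (1). Thus "$a$ steps to $b$ with weight $w$" means $w_{b,a}=w$. For each state $\omega$ there are users $X_0(\omega),\dots,X_D(\omega)$ and $Y_1(\omega),\dots,Y_D(\omega)$.

- There are $N$ *buyers*, of whom $N\nu(\omega)$ step to $X_0(\omega)$ with weight 1. We choose $N$ of linear size so that these numbers are integers and $N2^{-DJ}\ge k$.
- In layer $l=1,\dots,D$, the users $X_{l-1}$ step to the users $Y_l$ with the transition probabilities of $N_\varepsilon M$.
- In layer $l$, each strand $(u,x,z)$ has *candidates* $t_0,\dots,t_{J-1}$ and *junctions* $e_0,\dots,e_{J-1}$. Put $e_J=X_l(u,z)$. Candidate $t_m$ steps to $e_m$ with weight 1. Junction $e_m$ steps to each of $t_m$ and $e_{m+1}$ with weight $1/2$.
- For the same strand, $Y_l(u,x)$ steps to $e_0$, and $Y_l(u,z)$ steps to every $t_m$. Each of these steps has weight $2^{-J}/(|\mathcal S|\,\nu(u,z))$.

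The steps from a user $Y_l(\omega)$ have total weight $(J+1)2^{-J}\le1$, so the weights are valid. The only cycles are the pairs $\{t_m,e_m\}$. The depth is $O(DJ)=2^{O(J\log J)}$.

Buyers have $\lambda=1$. All other users have $\lambda=0$ and $\mu=1$. Candidate $t_m$ in layer $l$ has rating $2^{(l-1)J+m-DJ}$. All other ratings are zero, and $q=r$.

### 4.3 Proof of Theorem 1

Removing a seed of rating zero cannot decrease the sum in (1), so we bound that sum for sets $S$ of candidates. The *flow* into a user is the total weight of simple paths that reach her from buyers without an earlier seed.

Write the flows into $Y_l(\omega)$ and $X_l(\omega)$ as $N\nu(\omega)2^{-(l-1)J}g_l(\omega)$ and $N\nu(\omega)2^{-lJ}h_l(\omega)$. In a strand of layer $l$, let $A_m$ and $B_m$ be the flows entering the pair $\{t_m,e_m\}$ at $e_m$ and at $t_m$, in units of $N2^{-(l-1)J-m}/|\mathcal S|$. Let $A_J$ be the flow leaving the strand, in the corresponding unit. A simple path that steps from $e_m$ to $t_m$ cannot continue. Therefore
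$$A_0=2^{-J}g_l(u,x),\qquad B_m=2^{m-J}g_l(u,z),\qquad A_{m+1}=A_m+B_m\mathbf 1\{t_m\notin S\},$$
$$h_0=1,\qquad g_l=N_\varepsilon Mh_{l-1},\qquad h_l(u,z)=\mathbb E[A_J\mid u,z].$$
In particular, $h_l$ is at most a $\nu$-preserving average of $g_l$, and both functions take values in $[0,1]$. The sum in (1) equals $N2^{-DJ}\,\mathrm{gain}(S)$, where
$$\mathrm{gain}(S)=\sum_l\mathbb E_{\text{strand}}\sum_{m:\,t_m\in S}(A_m/2+B_m).$$
Telescoping $\mathbb Eh_l$ also gives
$$\sum_l\mathbb E_{\text{strand}}\sum_{m:\,t_m\in S}B_m\le1.\tag{3}$$

**Completeness.** Suppose a labeling satisfies a $1-\eta$ fraction of the edges. Call $(u,z)$ *open* if the coordinate of $z$ given by the label of $u$ is $+1$. Seed all candidates of every strand with $(u,x)$ open and $(u,z)$ not open. Given any open $(u,x)$, this happens with probability $J/(2W)=2^J\varepsilon/2$. So we use $DJ|\mathcal S|2^J\varepsilon/4\le k$ seeds.

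Initially $\mathbb E[h_0\mathbf 1_{\rm open}]=1/2$. Passing from $h_{l-1}$ to $g_l$ loses at most $(\eta+\varepsilon/2)/2\le\varepsilon/2$ of this open mass. Passing from $g_l$ to $h_l$ loses at most $\varepsilon/4$, because strands with $(u,z)$ open contain no seeds. Hence $\mathbb E[g_l\mathbf 1_{\rm open}]\ge1/8$ for all $l$. Since $A_m\ge A_0$,
$$\mathrm{gain}(S)\ge D\cdot J\cdot\frac{2^{-J}}2\cdot\frac{2^J\varepsilon}2\cdot\frac18\ge\frac J{128}.$$

**Soundness.** Suppose the value is at most $\eta$, and let $|S|\le k$. Put $\phi_l=\sqrt{g_l+1/J}$. Since $A_m\le A_0+B_m$, a seed contributes at most $A_0/2+3B_m/2$. Suppressing $l$ and $u$, there are two cases.

- If $\phi(x)<2\phi(z)$, then $A_0\le4B_m+3\cdot2^{-J}/J$.
- Otherwise, $\phi(x)-\phi(z)\ge J^{-1/2}$ and $A_0\le4\cdot2^{-J}(\phi(x)-\phi(z))^2$.

Use (3), the budget, and the fact that a strand holds at most $J$ seeds. This gives
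$$\mathrm{gain}(S)\le5+2\varepsilon\sum_l\mathbb E_u\Psi(\phi_l(u,\cdot)).$$
We have $\mathrm{Inf}_i(\phi_l)\le J\,\mathrm{Inf}_i(g_l)$, and always $\Psi\le4W$. Lemmas 2 and 3 therefore imply
$$\mathrm{gain}(S)\le9+2C\varepsilon\sum_l\mathbb E_u\mathrm{Inf}(\phi_l(u,\cdot)).\tag{4}$$

We bound the last sum by an entropy argument. For a positive function $F$ on the cube, let $F_s=N_{1-e^{-s}}F$. Since $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$,
$$-\frac{d}{ds}\mathbb E[F_s\ln F_s]=\sum_i\mathbb E[\partial_iF_s\,\partial_i\ln F_s]\ge4\,\mathrm{Inf}(\sqrt{F_s}).$$
The map $F\mapsto\mathrm{Inf}(\sqrt F)$ is convex and invariant under coordinate flips, so the right side is nonincreasing in $s$. Applying $N_\varepsilon$ thus lowers $\mathbb E[F\ln F]$ by at least $4\varepsilon\,\mathrm{Inf}(\sqrt{N_\varepsilon F})$.

Let $\Phi(a)=(a+1/J)\ln(1+Ja)$, which is nonnegative, increasing and convex on $[0,1]$. Apply the preceding bound to $F=Mh_{l-1}+1/J$, and use Jensen's inequality twice:
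$$\mathbb E\Phi(h_l)\le\mathbb E\Phi(g_l)\le\mathbb E\Phi(h_{l-1})-4\varepsilon\,\mathbb E_u\mathrm{Inf}(\phi_l(u,\cdot)).$$
Since $\Phi(1)\le2\ln(1+J)$, summing over $l$ and using (4) gives $\mathrm{gain}(S)\le9+C\ln(1+J)$.

The seeds themselves add at most $k\le N2^{-DJ}$ to $\sigma$. So the optima in the two cases differ by a factor $\Omega(J/\log J)$. Taking $J$ to be a small constant times $\log d/\log\log d$ proves the theorem. □

## 5. CHOOSING THE SEED SET

### 5.1 Routes

Add a copy $v'$ of each user $v$, and let $U$ be the enlarged vertex set. Define transition weights
$$p(v',u)=w_{u,v},\qquad p(v,u)=\gamma_vw_{u,v}\qquad(u,v\in V).$$
No transition enters a copy, and every row of $p$ sums to at most one. For a walk $P$, let $p(P)$ be the product of its transition weights. A *route* is a simple path starting at a copy $v'$. Its weight is $\lambda_vp(P)$.

Let $f(S)$ be the sum, over $s\in S$, of $q_s$ times the weight of routes that end at $s$ and meet $S$ only there. Then $f(S)\le n$ and
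$$\sigma(S)-|S|\le f(S)\le2\sigma(S).\tag{5}$$
Indeed, the routes from any one copy contribute at most 1. For $v\notin S$, the routes from $v'$ that avoid $v$ contribute exactly the adoption probability of $v$, by (1). Those that visit $v$ contribute at most as much again, because their portions before $v$ have total $p$-weight at most one.

A *trail* starts at a copy and follows $p$ until it stops or would repeat a vertex. Give the start $v'$ mass $\lambda_v$, and call the resulting measure $m$. The weight of a route is the mass of trails that begin with it. Thus sampling trails estimates $f(S)$ to any constant additive error in polynomial time.

Let $a_t$ be the weight of all routes ending at $t$. For $t\ne b$, let $Z(t,b)$ be the weight of routes that pass through $t$ and end at $b$. Given $T\subseteq V$ and $t\in T$, let $y_t$ be the fraction of $a_t$ carried by routes with no earlier vertex of $T$, with $y_t=0$ if $a_t=0$. So $f(T)=\sum_{t\in T}y_tq_ta_t$.

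**Lemma 4 (Blocking).** *There is $\Gamma=O(\log^4L)$, $\Gamma\ge1$, such that for every $T\subseteq V$ and every user $b$ with $a_b\ge1/16$,*
$$\sum_{t\in T\setminus\{b\}}y_tZ(t,b)\le\Gamma a_b .$$

On an acyclic network, the left side is at most the weight of routes to $b$ that meet $T$, so $\Gamma=1$ suffices. We prove the general case in Section 5.3.

### 5.2 The Algorithm

For each threshold $\tau=2^i/16$, with integer $0\le i\le\log_2n$, start from $S=\emptyset$ and scan the users in nonincreasing order of $q$. Add $t$ to $S$ if $|S|<k$ and an estimate of
$$f(S\cup\{t\})-f(S)-\tfrac12f(\{t\})\tag{6}$$
is at least $\tau$. Among the resulting sets and one arbitrary set of $k$ users, return the one with the largest estimated $\sigma$.

With polynomially many fresh samples per estimate, all estimates have error at most $1/32$ with probability at least $1-1/n$. We assume this below.

PROOF OF THEOREM 2. Let $T$ be optimal. If $f(T)<k$, then (5) shows that any $k$ users give a 2-approximation. Otherwise, consider the threshold with $f(T)/32<k\tau\le f(T)/16$, and let $S$ be the set it produces.

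An accepted user has (6) at least $\tau/2$, and her marginal gain is at most $f(\{s\})=q_sa_s$. Hence
$$\sum_{s\in S}q_sa_s\le2f(S),\qquad f(S)\ge|S|\tau/2,\qquad a_s\ge\tau\quad(s\in S).\tag{7}$$
If $|S|=k$, then $f(S)\ge f(T)/64$. So suppose $|S|<k$.

Let $T'=\{t\in T\setminus S:a_t\ge\tau\}$. For $t\in T'$, let $\bar a_t$ be the weight of routes to $t$ that contain a seed accepted before $t$ was scanned. The marginal gain of $t$ was at least $q_t(a_t-\bar a_t)-\sum_{s\in S}q_sZ(t,s)$. Since $t$ was rejected,
$$q_ta_t\le4\tau+2q_t\bar a_t+2\sum_{s\in S}q_sZ(t,s).$$
Multiply by $y_t$ and sum over $T'$. The users in $T\cap S$ contribute at most $2f(S)$ to $f(T)$, and each remaining user contributes at most $\tau$. Lemma 4 and (7) give
$$f(T)\le4k\tau+(2+4\Gamma)f(S)+2\sum_{t\in T'}y_tq_t\bar a_t.\tag{8}$$

For $\rho\in(0,1)$, let $Y_\rho$ be the sum of $y_t$ over those $t\in T'$ on a trail that have $q_t>\rho$. Let $E_\rho$ be the event that the trail contains some $s\in S$ with $q_s>\rho$. By the scanning order, the last sum in (8) is at most $\int_0^1m[Y_\rho\mathbf 1_{E_\rho}]\,d\rho$.

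By (7), $\int_0^1m(E_\rho)\,d\rho\le2f(S)$. By Lemma 4,
$$\int_0^1m[Y_\rho^2]\,d\rho\le\sum_{b\in T'}y_bq_b\Big(a_b+2\sum_{t\in T\setminus\{b\}}y_tZ(t,b)\Big)\le(1+2\Gamma)f(T).$$
Cauchy–Schwarz now gives
$$2\sum_{t\in T'}y_tq_t\bar a_t\le2\sqrt{2(1+2\Gamma)f(T)f(S)}\le\tfrac12f(T)+4(1+2\Gamma)f(S).$$
Substituting in (8) yields $f(T)\le8k\tau+36\Gamma f(S)$.

In both cases $f(S)\ge f(T)/(72\Gamma)$. By (5), $\sigma(S)\ge\sigma(T)/(288\Gamma)$. The final selection loses at most a factor 2, since one of the sets has $\sigma\ge1$. □

### 5.3 Proof of the Blocking Lemma

The difficulty is that joining two paths may create a loop. We erase such loops and bound the total weight of the ways to put them back. We write $P[u,v]$ for a subpath, with a round bracket for an omitted endpoint.

**Loops.** For $D\subseteq U$ and $u\in D$, let $\ell_D(u)\le1$ be the weight of closed walks in $D$ that start at $u$ and return to it only at the end. For $A\subseteq D$, let $\Lambda_D(A)$ be the sum of $p(\omega)/|\omega|$ over all rooted closed walks $\omega$ in $D$ that meet $A$, where $|\omega|\ge1$ is the length.

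This loop measure is increasing in $A$, and $\Lambda_D(\{u\})=-\ln(1-\ell_D(u))$ [12, Ch. 9]. Let $A=(u_1,\dots,u_r)$ be a simple path. Classifying closed walks by the highest-indexed $u_i$ that they meet gives
$$\Lambda_D(A)=\sum_{i=1}^r-\ln\big(1-\ell_{D\setminus\{u_{i+1},\dots,u_r\}}(u_i)\big).\tag{9}$$

For $t\ne g$, let $h_D(t,g)\le1$ be the weight of walks from $t$ to $g$ in $D$ that visit $g$ only at the end. Then
$$\sum_{A:\ t\to g\text{ simple in }D}p(A)\,e^{\Lambda_{D\setminus g}(A\setminus g)}\le h_D(t,g).\tag{10}$$
To see this, attach to each vertex of $A\setminus g$ any sequence of closed walks that avoid the later vertices of $A$. By (9), the resulting walks have total weight equal to the left side. Each walk determines its decomposition: reading backward from $g$, the previous vertex of $A$ is the vertex just before the first visit to the current one.

**A random route.** Draw a route $Q$ to $b$ in proportion to its weight. It suffices to show that $\mathbb E\sum_{t\in Q\cap T}y_t\le\Gamma$. For a vertex $g$ of $Q$, define the following quantities. All are determined by the *tail* $Q[g,b]$.

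- $D_g=U\setminus Q(g,b]$ and $\ell_g=\ell_{D_g}(g)$.
- $Z_g$ is the weight of routes to $g$ within $D_g$.
- $\varphi_g$ is the fraction of $Z_g$ carried by routes with no vertex of $T$ before $g$.
- $G_g(t)$ is the $p$-weight of simple paths from $g$ to $t$ within $D_g$.
- For $g\notin T$ and $t\in T$, $H_g(t)$ is the part of $G_g(t)$ from paths that meet $T$ only at $t$.

A given tail occurs with probability $p(Q[g,b])Z_g/a_b$. Given the tail, the rest of $Q$ is a route to $g$ within $D_g$, drawn in proportion to its weight.

Copies lie on no closed walk, so $\sum_{g\in Q}\ell_g\le d$. By (9), this sum is also at most $1+\Lambda_{U\setminus b}(Q\setminus b)$. By (10) and Jensen's inequality, the latter has mean at most $1+\ln(n/a_b)$. Hence
$$\mathbb E\sum_{g\in Q}\ell_g\le L.\tag{11}$$

**Step 1: charging to later vertices.** A *pair* $(t,g)$ consists of $t\in Q\cap T$ and a later vertex $g\in Q\setminus T$. Put
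$$\beta(t,g)=Z_gH_g(t)/a_t,\qquad \Lambda(t,g)=\Lambda_{D_g\setminus g}(Q[t,g)).$$

Fix $t\in Q\cap T$, and take any route $P$ to $t$ with no earlier vertex of $T$. Let $g$ be the last vertex of $Q$ that lies on $P$. Then $P\subseteq D_g$, and either $g=t$ or $(t,g)$ is a pair. Splitting $P$ at $g$, and using $Z_t\le a_t$, gives $y_t\le\varphi_t+\sum_g\varphi_g\beta(t,g)$.

Now $\varphi_t$ is the conditional probability that $t$ is the first vertex of $T$ on $Q$. So $\mathbb E\sum_{t\in Q\cap T}\varphi_t\le1$, and
$$\mathbb E\sum_{t\in Q\cap T}y_t\le1+\mathbb E\sum_{(t,g)}\varphi_g\,\beta(t,g).\tag{12}$$

**Step 2: distant pairs.** Condition on the tail at $g\notin T$. Split the rest of $Q$ at $t$, and drop the requirement that the two parts be disjoint. By (10),
$$\mathbb E\Big[\sum_t\beta(t,g)e^{\Lambda(t,g)}\ \Big|\ Q[g,b]\Big]\le\sum_{t\in T\cap D_g}H_g(t)\,h_{D_g}(t,g)\le\ell_g.\tag{13}$$
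The last inequality holds because joining the two walks gives a closed walk at $g$ whose first vertex in $T$ is $t$. With (11), we obtain
$$\mathbb E\sum_{(t,g)}\beta(t,g)e^{\Lambda(t,g)}\le L.\tag{14}$$
Put $x=\ln L$, and call a pair *near* if $\Lambda(t,g)\le x$. By (14), the other pairs contribute at most 1 to (12).

**Step 3: two erasure bounds.** For $s\in Q\cap T$, the *run* after $s$ consists of the vertices after $s$ and before the next vertex of $T$, or up to $b$ if there is none. Let $I$ be the set of $g$ in this run for which $(s,g)$ is near. It is determined by the tail at $s$. By (9), $I$ is an initial part of the run, and $\sum_{g\in I}\ell_g\le x+1$.

We first claim that for every $t\in D_s$,
$$\sum_{g\in I}Z_gG_g(t)\le(x+2)a_t.\tag{15}$$
The left side sums over routes $B$ to $g$ and simple paths $C$ from $g$ to $t$, both within $D_g$. If they meet only at $g$, then $BC$ is a route to $t$. We recover $g$ as the last vertex of $Q[s,b]$ that lies on it. So these terms total at most $a_t$.

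Otherwise, let $u\ne g$ be the last vertex of $C$ on $B$. Form the route $P$ that follows $B$ to $u$ and then follows $C$, and the closed walk $C[g,u]B[u,g]$. These determine $B$ and $C$, because the split is at the closed walk's last visit to $P$. So these terms total at most $a_t\ell_g$ for each $g$. This proves (15).

Next, fix $g\in I$ and write $D=D_g\setminus g$. Let $F_g(t',t)$ be the $p$-weight of simple paths $A$ from $t'$ to $t$ in $D$ with $\Lambda_D(A)\le x$. We claim that for $t\in D$,
$$\sum_{t'\in T}H_g(t')F_g(t',t)\le(x+1)G_g(t).\tag{16}$$
Take a path $C$ counted by $H_g(t')$ and a path $A$ counted by $F_g(t',t)$. Let $u$ be the last vertex of $A$ on $C$. Then $P=C[g,u]A[u,t]$ is counted by $G_g(t)$. If $u=t'$, then $P$ determines both paths, since $t'$ is its first vertex in $T$.

Otherwise, $C[u,t']A[t',u]$ is a closed walk counted by $\ell_{D\setminus P(u,t]}(u)$. Together with $P$, it determines both paths in the same way. For fixed $P$, the possible $u$ lie in a final segment of $P$ whose loop measure $\Lambda_D$ is at most $x$. By (9), their closed walks have total weight at most $x$. This proves (16).

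Put $K=(x+1)(x+2)$. Combining (15) and (16) gives
$$\sum_{g\in I}\sum_{t'\in T}Z_gH_g(t')F_g(t',t)\le Ka_t\qquad(t\in D_s).\tag{17}$$

**Step 4: heavily charged runs.** For $t\in Q\cap T$ at or before $s$, let $z_t$ be the sum of $\beta(t,g)$ over near pairs with $g$ in the run after $s$. Every such $g$ lies in $I$, by monotonicity of $\Lambda$. So (15) gives $z_t\le K$. Let $W_s=\sum_tz_t$. Put $j=\lceil\log_2L\rceil$, and let $e_s$ be the $j$-th elementary symmetric polynomial in the numbers $z_t$. We claim that
$$\mathbb E\sum_{s\in Q\cap T}e_s\le K^{j-1}L.\tag{18}$$

Condition on the tail at $s$. A term of $e_s$ chooses vertices $t_1,\dots,t_j$ in order along $Q$, and near partners $g_1,\dots,g_j\in I$. Cut $Q$ at the $t_i$ and drop disjointness between the pieces. For $i<j$, the piece $Q[t_i,t_{i+1}]$ is counted by $F_{g_i}(t_i,t_{i+1})$. Hence
$$Z_s\,\mathbb E[e_s\mid Q[s,b]]\le\sum_{(t_i),(g_i)}a_{t_1}\prod_{i\le j}\beta(t_i,g_i)\prod_{i<j}F_{g_i}(t_i,t_{i+1})\cdot G'(t_j),$$
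where $G'(t)$ is the $p$-weight of simple paths from $t$ to $s$ in $D_s$, and $G'(s)=1$.

Since $a_t\beta(t,g)=Z_gH_g(t)$, summing over $t_1$ and $g_1$ by (17) replaces their factors by $Ka_{t_2}$. After $j-1$ such steps, the bound becomes
$$K^{j-1}\sum_{g\in I}\sum_{t\in T}Z_gH_g(t)G'(t).$$

Multiply by $p(Q[s,b])/a_b$ and sum over all tails that start in $T$. A path from $t$ to $s$ in $D_s$, followed by $Q[s,g]$, is a simple path from $t$ to $g$ in $D_g$. It determines $s$ as its last vertex in $T$. Regrouping by the tail at $g$, the total is at most
$$K^{j-1}\,\mathbb E\sum_{g\in Q\setminus T}\ \sum_{t\in T\cap D_g}H_g(t)h_{D_g}(t,g).$$
By (13) and (11), this proves (18).

If $W_s\ge4jK$, then
$$e_s\ge\frac{(W_s-jK)^j}{j!}\ge\frac{3W_s}{4j}(3K)^{j-1}.$$
Therefore
$$\mathbb E\sum_sW_s\mathbf 1\{W_s\ge4jK\}\le4j3^{-j}L\le4.\tag{19}$$

**Step 5: summing over runs.** Let $\varphi^*_s$ be the largest $\varphi_g$ in the run after $s$, or zero if the run is empty. The near pairs contribute at most $\mathbb E\sum_s\varphi_s^*W_s$ to (12).

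Fix $\theta\in(0,1]$. In each maximal stretch of $Q$ that avoids $T$, including the initial one, mark the last vertex with $\varphi_g\ge\theta$, if there is one. Whether $g$ is marked depends only on its tail. Given that tail, a marked $g$ lies in the initial stretch with probability at least $\theta$. The initial stretch has at most one mark, so the expected number of marks is at most $1/\theta$. Integrating over $\theta$ gives
$$\mathbb E\sum_s\varphi^*_s\,\mathbf 1\{\varphi^*_s\ge1/L\}\le1+\ln L .$$

The runs with $\varphi_s^*<1/L$ contribute at most 1, by (14). Those with $W_s\ge4jK$ contribute at most 4, by (19). The rest contribute at most $4jK(1+\ln L)$. Adding the first term of (12) and the distant pairs, we may take
$$\Gamma=7+4jK(1+\ln L)=O(\log^4L).\qquad\square$$

## 6. CONCLUSIONS AND FUTURE WORK

Applying the distinction between influence and adoption to the seeds themselves changes the optimization problem. Submodularity is lost, and under the UGC, disjoint pairs of mutual friends make every constant ratio NP-hard to achieve. Nevertheless, a threshold scan in order of seed rating achieves ratio $O((\log\log n)^4)$ on every network.

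The two bounds show that the ratio is polylogarithmic in the depth, but they leave its exponent between 1 and 4. The lower bound is for constant depth and gives no explicit function of $n$. The constants in the upper bound are large, so the improvement is asymptotic, and we have not evaluated the algorithm on data. Finally, our negative opinions cannot be reversed. It remains open whether a similar guarantee holds when, as in [20], a user may turn positive after hearing a negative opinion.
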